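# A Short Existence Proof for Systems of Vector Equilibrium Problems of Class $(S)_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the existence theorem of Fang, Huang and Kim for systems of vector equilibrium problems on nonempty, bounded, closed and convex subsets of reflexive Banach spaces. The index set is arbitrary. The proof uses one explicit mapping of Nash's type, Brouwer's fixed point theorem and compactness. Of the original hypotheses on the mappings, it needs only vector 0-diagonal convexity, continuity and the $(S)_+$-condition.

**Mathematics Subject Classification (2020).** 49J40, 47H10.

**Key words:** Brouwer's fixed point theorem, Nash's mapping, $(S)_+$-conditions, Systems of vector equilibrium problems

## 1. Introduction

A system of vector equilibrium problems asks for one point that solves a family of coupled equilibrium problems. Nash equilibrium problems and systems of variational inequalities are standard examples.

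In 2000, Ansari, Schaible and Yao [1] introduced such systems and proved existence results for them. In [2], they treated a generalized model by means of a maximal element theorem. For a single problem, $(S)_+$-conditions were studied by Chadli, Wong and Yao [3], Chiang and Yao [4], Fang and Huang [5] and Chiang [6]. In 2006, Fang, Huang and Kim [7] defined an $(S)_+$-condition for a family of mappings and proved an existence theorem for systems in reflexive Banach spaces [7, Theorem 4.1].

The proof in [7] first solves each problem separately on a finite-dimensional section, with the other variables frozen. This requires an existence lemma from [5]. Quasiconcavity makes the resulting solution sets convex. The solution mappings are then shown to be upper semi-continuous, and the Kakutani–Fan–Glicksberg theorem is applied to their product. The final passage to the limit uses a theorem from [4] on vector inferior limits. We know of no other published proof of the theorem.

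Here we do not solve the individual problems at all. Given finitely many test points, we move each coordinate towards those test points at which its inequality fails. This defines a continuous single-valued mapping, and diagonal convexity shows that no inequality fails at a fixed point. The existence lemma, the multivalued mappings and the theorem on inferior limits are no longer needed, and neither are the hypotheses that served them.

The ingredients are classical. The formula for the mapping is the one Nash [8] used for finite games, with his payoff gains replaced by distances. For a single problem, averaging the violated test points is the partition of unity argument of Browder [9]. A version with distance weights appears in Cotrina and Svensson [10, Proposition 3.1], who follow Nessah and Tian. Our use of weak closures is that of [7] and goes back at least to Brézis, Nirenberg and Stampacchia [11]. The contribution of this paper is the observation that Nash's mapping handles the whole vector system at once.

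Section 2 formulates the problem, and Section 3 recalls the $(S)_+$-condition. Section 4 contains the proof and its consequences.

## 2. Preliminaries and Formulations

Throughout, $I$ is an arbitrary nonempty index set. For each $i\in I$ we are given:

- a nonempty, bounded, closed and convex subset $K_i$ of a real reflexive Banach space $X_i$;
- a pointed, closed and convex cone $C_i$ in a real Banach space $Y_i$, with $\operatorname{int}C_i\neq\emptyset$;
- a mapping $F_i:K_{\bar i}\times K_i\times K_i\to Y_i$, where $K_{\bar i}=\prod_{j\ne i}K_j$.

Put $K=\prod_{i\in I}K_i$. For $x\in K$ and $y_i\in K_i$, write $x_{\bar i}=(x_j)_{j\neq i}$ and

$$\Phi_i(x,y_i)=F_i(x_{\bar i},x_i,y_i),\qquad W_i=Y_i\setminus(-\operatorname{int}C_i).$$

Thus $W_i$ is closed and its complement is convex. The system of vector equilibrium problems is to find $x\in K$ such that

$$\text{(SVEP)}\qquad \Phi_i(x,y_i)\in W_i,\quad \forall y_i\in K_i,\ \forall i\in I.$$

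**Special Cases:**

(1) When $Y_i=\mathbb R$ and $C_i=\mathbb R_+$ for all $i$, this is the system of equilibrium problems (SEP).

(2) When $\Phi_i(x,y_i)=\langle T_i(x),y_i-x_i\rangle$ for all $i$, it is the system of vector variational inequality problems (SVVIP). Here $T_i$ maps $K$ into the Banach space $L(X_i,Y_i)$ of bounded linear operators. The scalar case is denoted by (SVIP).

As in [7], convergence in $K$ is coordinatewise. The *strong* topology is the product of the norm topologies, and the *weak* topology is the product of the weak topologies. Topological terms refer to the strong topology unless stated otherwise. Each $K_i$ is weakly compact by reflexivity, so $K$ is weakly compact by Tychonoff's product theorem.

**DEFINITION 2.1** (see [7, Definition 2.4]). A mapping $h:K_i\times K_i\to Y_i$ is *vector 0-diagonally convex* if

$$\sum_{k=1}^n t_k\,h(v,v_k)\in W_i$$

for every convex combination $v=\sum_{k=1}^n t_kv_k$ of points $v_1,\dots,v_n\in K_i$.

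*Remark 2.1.* The points $v_k$ need not be distinct, since the coefficients of equal points can be added. The case $n=1$ gives $h(v,v)\in W_i$. In particular, $W_i\ne\emptyset$ whenever such a mapping exists.

The only fixed point theorem we quote is Brouwer's [12]: *every continuous mapping of a nonempty, compact and convex subset of a finite-dimensional normed space into itself has a fixed point.*

## 3. $(S)_+$-Conditions

We use the vector inferior limit of [4, 7]. For $B\subset Y_i$, with closure $\overline B$, let

$$\operatorname{Inf}B=\{z\in\overline B: B\cap(z-\operatorname{int}C_i)=\emptyset\},\qquad \operatorname{Sup}B=\{z\in\overline B: B\cap(z+\operatorname{int}C_i)=\emptyset\}.$$

For a net $\{z_\alpha\}$ in $Y_i$, let

$$\operatorname{Liminf}z_\alpha=\operatorname{Sup}\bigcup_\alpha\operatorname{Inf}\{z_\beta:\beta\succeq\alpha\}.$$

**DEFINITION 3.1** ([7, Definition 3.1]). The family $\{\Phi_i\}_{i\in I}$ is of *class* $(S)_+$ if a net $\{x^\alpha\}\subset K$ converges strongly to $x\in K$ whenever it converges weakly to $x$ and

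$$\operatorname{Liminf}\Phi_i(x^\alpha,x_i)\subset W_i,\quad\forall i\in I.$$

*Remark 3.1.* By definition, $\operatorname{Inf}B$ and $\operatorname{Sup}B$ lie in $\overline B$. Since $W_i$ is closed, both operations take subsets of $W_i$ to subsets of $W_i$. Hence $\operatorname{Liminf}z_\alpha\subset W_i$ whenever $z_\alpha\in W_i$ for all $\alpha$.

## 4. Existence Results

We need Brouwer's theorem for products with arbitrarily many factors. This is a special case of Tychonoff's fixed point theorem [13], and we include its short proof. For finite $I$ it is Brouwer's theorem itself.

**LEMMA 4.1.** *For each $i\in I$, let $D_i$ be the convex hull of a nonempty finite subset of $X_i$, and let $D=\prod_{i\in I}D_i$. Then every continuous mapping $f=(f_i)_{i\in I}:D\to D$ has a fixed point.*

*Proof.* The sets $E_i=\{x\in D:f_i(x)=x_i\}$ are closed in the compact space $D$. Let $J\subset I$ be finite and nonempty, and freeze the coordinates outside $J$ at arbitrary values. Then $(f_i)_{i\in J}$ becomes a continuous mapping of $\prod_{i\in J}D_i$ into itself, so Brouwer's theorem gives $\bigcap_{i\in J}E_i\neq\emptyset$. By compactness, $\bigcap_{i\in I}E_i\ne\emptyset$. □

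**THEOREM 4.1.** *In the setting of Section 2, assume that*

(a) *$F_i(x_{\bar i},\cdot,\cdot)$ is vector 0-diagonally convex for all $i\in I$ and $x\in K$;*

(b) *$\Phi_i(\cdot,y_i)$ is continuous on $K$ for all $i\in I$ and $y_i\in K_i$;*

(c) *$\{\Phi_i\}_{i\in I}$ is of class $(S)_+$.*

*Then (SVEP) has a solution.*

*Proof.* For a nonempty finite set $A\subset K$, let

$$S(A)=\{x\in K:\ \Phi_i(x,y_i)\in W_i\ \text{ for all } y\in A \text{ and } i\in I\}.$$

*Step 1: $S(A)$ is nonempty.* Let $D_i\subset K_i$ be the convex hull of $\{y_i:y\in A\}$, and let $D=\prod_{i\in I}D_i$. For $x\in D$, $y\in A$ and $i\in I$, put

$$g_i(x,y)=\operatorname{dist}\big(\Phi_i(x,y_i),W_i\big),\qquad f_i(x)=\frac{x_i+\sum_{y\in A}g_i(x,y)\,y_i}{1+\sum_{y\in A}g_i(x,y)}.$$

Since $W_i$ is closed, $g_i(x,y)>0$ exactly when $\Phi_i(x,y_i)\in-\operatorname{int}C_i$. Each $f_i$ takes values in $D_i$ and is continuous by (b). By Lemma 4.1, $f=(f_i)_{i\in I}$ has a fixed point $x\in D$.

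Suppose that $s=\sum_{y\in A}g_i(x,y)>0$ for some $i$, and put $t_y=g_i(x,y)/s$. The equation $f_i(x)=x_i$ then expresses $x_i$ as the convex combination

$$x_i=\sum_{y\in A}t_y\,y_i.$$

Whenever $t_y>0$, the vector $\Phi_i(x,y_i)$ lies in the convex set $-\operatorname{int}C_i$. Therefore

$$\sum_{y\in A}t_y\,\Phi_i(x,y_i)\in-\operatorname{int}C_i,$$

which contradicts (a). So every $g_i(x,y)$ vanishes, that is, $x\in S(A)$.

*Step 2: passage to the limit.* Since $S(A)\cap S(B)=S(A\cup B)$, Step 1 shows that the sets $S(A)$ have the finite intersection property. As $K$ is weakly compact, some $u\in K$ lies in the weak closure of every $S(A)$.

Let $y\in K$, and choose a net $\{x^\alpha\}$ in $S(\{u,y\})$ that converges weakly to $u$. For all $\alpha$ and $i$,

$$\Phi_i(x^\alpha,u_i)\in W_i\qquad\text{and}\qquad\Phi_i(x^\alpha,y_i)\in W_i.$$

The first relation, Remark 3.1 and (c) show that $x^\alpha\to u$ strongly. The second relation, (b) and the closedness of $W_i$ then give $\Phi_i(u,y_i)\in W_i$ for all $i$. Since $y\in K$ was arbitrary, $u$ solves (SVEP). □

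The theorem of Fang, Huang and Kim follows at once. We keep their numbering of the hypotheses.

**COROLLARY 4.1** ([7, Theorem 4.1]). *In the setting of Section 2, assume the following for all $x\in K$ and $i\in I$:*

(1) *$F_i(x_{\bar i},x_i,x_i)\in W_i$;*

(2) *$F_i(x_{\bar i},\cdot,x_i)$ is $C_i$-quasiconcave;*

(3) *$F_i(x_{\bar i},\cdot,\cdot)$ is vector 0-diagonally convex and $C_i$-upper semi-continuous;*

(4) *$F_i(\cdot,\cdot,x_i)$ is continuous;*

(5) *the family $\{\Phi_j\}_{j\in I}$ is of class $(S)_+$;*

(6) *for every net $\{x^\alpha\}\subset K$, one has $\operatorname{Inf}\Phi_i(x^\beta,x_i)\neq\emptyset$ for a cofinal set of indices $\beta$.*

*Then (SVEP) has a solution.*

*Proof.* The first half of (3) is (a), condition (4) is (b), and condition (5) is (c). □

Condition (1) follows from (a) by Remark 2.1. Condition (2), the second half of (3) and condition (6) are not used. The definitions of $C_i$-upper semi-continuity and $C_i$-quasiconcavity can be found in [7, Definitions 2.2 and 2.3].

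The corollaries in [7] also hold with fewer hypotheses.

**COROLLARY 4.2.** *In the setting of Section 2, let $Y_i=\mathbb R$ and $C_i=\mathbb R_+$ for all $i$. If (a), (b) and (c) hold, then (SEP) has a solution.*

*Proof.* This is Theorem 4.1 with $W_i=[0,\infty)$. □

**COROLLARY 4.3.** *In the setting of Section 2, let $Y_i\neq\{0\}$ and let $T_i:K\to L(X_i,Y_i)$ be continuous for all $i$. If the mappings $\Phi_i(x,y_i)=\langle T_i(x),y_i-x_i\rangle$ form a family of class $(S)_+$, then (SVVIP) has a solution. In particular, this applies to (SVIP).*

*Proof.* Conditions (b) and (c) are immediate. If $x_i=\sum_kt_kv_k$ is a convex combination of points of $K_i$, then $\sum_kt_k\Phi_i(x,v_k)=0$. Moreover $0\in W_i$, because a pointed cone in a nonzero space cannot contain a neighborhood of $0$. Thus (a) holds. □

**EXAMPLE 4.1.** Consider (SVIP) with $I=\{1,2\}$, $K_1=K_2=[-1,1]$, $T_1(x)=x_2-x_1$ and $T_2(x)=-x_1-x_2$. The $(S)_+$-condition is automatic in finite dimensions, so Corollary 4.3 applies. However, $\Phi_1((x_1,0),0)=x_1^2$ is not quasiconcave in $x_1$, so condition (2) fails. With $x_2=0$ frozen, the first inequality has the nonconvex solution set $\{-1,0,1\}$. Theorem 4.1 therefore covers systems whose solution mappings do not satisfy the hypotheses of the Kakutani–Fan–Glicksberg theorem.

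*Remark 4.1.* Any proof of Corollary 4.1 also proves Brouwer's theorem, so a tool of that strength is to be expected. Let $B\subset\mathbb R^n$ be nonempty, compact and convex, and let $h:B\to B$ be continuous. Consider (SEP) with $K_1=K_2=B$ and

$$\Phi_1(x,y_1)=\|y_1-x_2\|^2-\|x_1-x_2\|^2,\qquad \Phi_2(x,y_2)=\|y_2-h(x_1)\|^2-\|x_2-h(x_1)\|^2.$$

Each $\Phi_i$ is bounded, continuous, concave in $x_i$, convex in $y_i$ and zero when $y_i=x_i$. Since the dimension is finite, (1)–(6) hold. Testing a solution with $y_1=x_2$ and $y_2=h(x_1)$ gives $x_1=x_2=h(x_1)$.
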